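# Sparse Preconditioners that Make the Gauss-Seidel Method Terminate, and Their Least Size for Generic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a generic real matrix $A$ of order $n$, we determine how many nonzero entries $S$ must have if the Gauss-Seidel method for $(I+S)Ax=(I+S)b$ is to give the exact solution in $t$ sweeps, for every $b$ and every initial vector. The number is $[n(n-1)+h(t-h)]/(t+1)$, where $h$ is the remainder of $n-1$ modulo $t+1$. Every nonsingular real matrix has a left preconditioner with the same property and at most $2n$ more entries. For AOR parameters $0\le r\le w\le1$, $w\neq0$, the least spectral radius over all left preconditioners is shown to be $1-w$. It is always attained with fewer than $3n$ entries, and for generic $A$ also by a generalised Hadjidimos preconditioner with complex parameters. A local consequence for the linear complementarity problem is given. All results concern exact arithmetic.

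**AMS subject classifications:** 65F08, 65F10, 15A29, 93B55

**Key words:** Gauss-Seidel method, AOR method, generalised Hadjidimos preconditioner, finite termination, linear complementarity problem.

## 1. Introduction

A common way to accelerate a classical iteration for

$$Ax=b$$

is to apply it to $PAx=Pb$, where $P=I+S$ and $S$ has at most about $n$ nonzero entries. These have been placed in the first column [10,16], on the superdiagonal [9], in a corner [4] and in the last row (see [17]). Liu and Li [15] introduced the generalised Hadjidimos preconditioner

$$P(s)=\begin{pmatrix}1&&&\\ s_2&1&&\\ \vdots&&\ddots&\\ s_n&&&1\end{pmatrix},\qquad s_i=-\gamma_ia_{i1}-\beta_i, \tag{1.1}$$

and applied it to the linear complementarity problem. The constants $\beta_i$ make the column arbitrary. Their comparison theorems treat $M$-matrices with unit diagonal and $0\le s_i\le -a_{i1}$, but their last experiment finds much faster convergence outside this range.

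This raises the question of how much a given number of freely chosen entries can achieve. The comparison theorems in the papers above show that a particular choice does not increase the spectral radius. They do not identify the best choice among all preconditioners of that size. At the other extreme, Gaussian elimination uses $n(n-1)/2$ entries to make $PA$ lower triangular, and then one Gauss-Seidel sweep is exact.

We determine the whole trade-off between sparsity and exact termination. For $n,t\ge1$ write

$$n-1=q(t+1)+h,\qquad 0\le h\le t,$$

and put

$$\nu(n,t)=qn+(q+1)h=\frac{n(n-1)+h(t-h)}{t+1}. \tag{1.2}$$

The **size** of $P$ is its number of nonzero entries minus $n$. If $P$ has unit diagonal, this is the number of nonzero entries of $S$. Our results are as follows.

1. For generic $A$, the least size of a preconditioner for which Gauss-Seidel terminates in $t$ sweeps is exactly $\nu(n,t)$ (Theorems 3.1 and 4.1). Here $\nu(n,1)=n(n-1)/2$, and $\nu(n,t)=n-1$ for $t\ge n-1$. Thus $n-1$ entries, the number in (1.1), are generically necessary and sufficient for spectral radius zero.
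2. For every nonsingular real $A$, size $\nu(n,t)+2n$ suffices (Theorem 3.2). No sign, dominance or symmetry condition is needed, and the unknowns are not reordered.
3. For every nonsingular real $A$ and $0\le r\le w\le 1$, $w\ne0$, a preconditioner with at most $3n-2$ nonzero entries gives the least AOR spectral radius that any left preconditioner can give (Theorems 3.3 and 4.2).
4. For generic $A$, the family (1.1) attains this least spectral radius with complex parameters (Theorem 4.3). Real parameters sometimes suffice, but not always (Examples 5.1 and 5.2).

The constructions treat a few rows of $PA$ as feedback controls. The view of iterations as control systems is developed in [1], and the tools of deadbeat control and pole assignment are due to Kalman [12] and Wonham [19]. See [8,13] for versions with pencils or sparse feedback. The generic case of Theorem 3.3 is essentially single-input pole assignment. Theorem 4.3 adapts an argument of Friedland [6] and uses a theorem of Fisher and Fuller [5].

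Balanced block Krylov bases are obtained in [2] with the help of diagonal scalings. Such scalings change the Gauss-Seidel matrix only by a similarity, so we use a different argument (Lemma 3.1). Our lower bound counts parameters, as in Valiant's treatment of generic rigidity [18].

Zero spectral radius has been obtained for tridiagonal matrices by varying the relaxation parameter from row to row [11]. For symmetric diagonally dominant matrices there are factored preconditioners of linear size with a uniform convergence rate [14]. We know of no earlier form of the count (1.2), or of the results for all nonsingular matrices.

Section 2 contains preliminaries and the new preconditioner. Termination is proved in Section 3, and optimality in Section 4. Examples follow in Section 5 and conclusions in Section 6.

## 2. Preliminaries and the New Preconditioner

We assume $n\ge2$ and denote the rows of $A$ by $a_1,\dots,a_n$. A property holds for **generic** $A$ if it holds outside the zero set of a nonzero polynomial in the entries of $A$. It then holds for almost every real matrix. It also holds for almost every $M$-matrix, since these form a set with nonempty interior.

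Let $B=D-L-U$, where $D$ is diagonal and nonsingular and $L,U$ are strictly lower and upper triangular. The AOR iteration matrix is

$$L_{r,w}(B)=(1-w)I+wT_r(B),\qquad T_r(B)=I-(D-rL)^{-1}B. \tag{2.1}$$

The Jacobi matrix is $T_0(B)$ and the Gauss-Seidel matrix is $G(B)=T_1(B)$.

**Definition 2.1.** A preconditioner $P$ is *$t$-terminating* for $A$ if $PA$ has nonzero diagonal entries and $G(PA)^t=0$.

By (2.1), such a $P$ is nonsingular. The Gauss-Seidel method for $PAx=Pb$ then gives $A^{-1}b$ after $t$ sweeps, for all $b$ and all initial vectors.

**Lemma 2.1.** *The rows of a nonsingular matrix can be permuted so that all diagonal entries and all trailing principal minors are nonzero.*

*Proof.* Expand the determinant along the first column. Some row has a nonzero first entry with a nonzero cofactor. Move it to the top and apply induction to the trailing block. □

**Lemma 2.2.** *Let $\Phi,\Psi$ be matrices of the same shape. If $\Phi z=0$, $y^\top\Phi=0$ and $y^\top\Psi z\ne0$ for some complex vectors $y,z$, then $\operatorname{rank}(\Phi+\delta\Psi)>\operatorname{rank}\Phi$ for all small $\delta\neq0$.*

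*Proof.* Choose bases, containing $z$ and $y$ respectively, in which $\Phi$ has an identity block and zeros elsewhere. Border this block by the row of $y$ and the column of $z$. The resulting minor of $\Phi+\delta\Psi$ is $\delta y^\top\Psi z+O(\delta^2)$. □

For $0\le m<n$, split the first $m$ rows of $B$ as $M+N$. The $m\times n$ matrix $M$ contains the entries on and below the diagonal, and $N$ contains those above it. Thus $M=[M_0,0]$, where $M_0$ is lower triangular and nonsingular.

**Lemma 2.3.** *Let $B$ have nonzero diagonal entries and a lower triangular trailing block of order $n-m$. Let $W$ be the null space of its last $n-m$ rows. Suppose there are subspaces*

$$0=W_0\subseteq W_1\subseteq\dots\subseteq W_{t-1}=W,\qquad NW_j\subseteq MW_{j-1}.$$

*Then $G(B)^t=0$.*

*Proof.* The last $n-m$ rows have no entries above the diagonal. Hence $e'=G(B)e$ is the unique vector with

$$Me'+Ne=0,\qquad e'\in W.$$

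The first sweep therefore maps into $W_{t-1}$. If $e\in W_j$ with $j\ge1$, some $e'\in W_{j-1}$ satisfies both conditions, so $G(B)W_j\subseteq W_{j-1}$. □

The new preconditioner produces such subspaces with as few row operations as possible. Put

$$k=\begin{cases}2q+1,&h=0,\\ 2q+2,&h\ge1,\end{cases}\qquad m=n-k=\begin{cases}q(t-1),&h=0,\\ q(t-1)+h-1,&h\ge1.\end{cases}$$

The first $m$ rows of $A$ are left unchanged and define $M,N$. Let $V$ be the null space of the last $q+1$ rows of $A$. For a subspace $X$, let

$$\mathcal T(X)=\{e\in V:\ Ne\in MX\}.$$

**Algorithm 2.1.** Construction of a $t$-terminating preconditioner

1) Set $W_0=0$ and $W_j=\mathcal T(W_{j-1})$ for $1\le j<h$.

2) If $h=0$, set $\varphi=0$. Otherwise add to row $m+q+1$ a combination of the first $(q+1)(h-1)$ rows, so that the resulting row $\varphi$ vanishes on $W_{h-1}$.

3) Set $W_j=\mathcal T(W_{j-1})\cap\ker\varphi$ for $\max(h,1)\le j\le t-1$.

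4) Add to each of the rows $m+1,\dots,m+q$ a combination of the first $m$ rows, so that it vanishes on $W_{t-1}$.

5) Among the last $k$ rows, add multiples of later rows to earlier ones so that the trailing block of order $k$ becomes lower triangular.

The preconditioner $P$ is the product of these row operations.

## 3. Convergence Analysis

We first justify the algorithm for generic matrices, and then treat all nonsingular matrices.

**Theorem 3.1.** *For generic real $A$, Algorithm 2.1 is well defined. It gives a real $t$-terminating preconditioner with unit diagonal and size at most $\nu(n,t)$, whose entries are rational functions of those of $A$.*

*Proof.* We begin with a model matrix. Divide the indices $1,\dots,n-q-1$ into increasing chains. There are $q$ chains of length $t$, ending at $m+1,\dots,m+q$. If $h\ge1$, there is also one chain of length $h$, ending at $m+q+1$. Call the position of an index in its chain its height. The nonterminal indices are $1,\dots,m$, and we number them in order of increasing height. When $h\geq1$, the indices of height less than $h$ are then the first $(q+1)(h-1)$.

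Let $A_0$ have unit diagonal, an entry $-1$ at $(i,i')$ whenever $i'$ is the successor of $i$, and zeros elsewhere. For this matrix, $V$ is spanned by the coordinate vectors of the chains, and

$$(Me)_i=e_i,\qquad (Ne)_i=-e_{i'}\qquad(i\le m).$$

If $X$ is spanned by nonterminal coordinate vectors, then $\mathcal T(X)$ is spanned by their successors and the coordinate vectors of height one. By induction, $W_j$ is spanned by the nonterminal coordinate vectors of height at most $j$. All combinations added in Steps 2, 4 and 5 are zero. Moreover, at $A_0$:

- the rows defining $V$ are independent, and $N$ maps $V$ onto $R^m$;
- $M$ is injective on every $W_j$, and $\dim W_{t-1}=m$;
- if $h\ge1$, then $\varphi$ does not vanish identically on $\mathcal T(W_{j-1})$ in Step 3;
- the linear systems in Steps 2 and 4 are square and nonsingular, since their matrices are transposes of leading blocks of $A_0$;
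- the pivots in Step 5 and all diagonal entries equal one.

Thus each step takes the kernel or image of a matrix of full rank, or solves a nonsingular system. By Cramer's rule, bases of the $W_j$ and the matrix $P$ can be expressed by rational functions of $A$ that are defined at $A_0$. The listed rank and nonvanishing conditions therefore hold for generic $A$.

For such $A$, the spaces in Step 1 are nested, because $\mathcal T$ preserves inclusions. They lie in $\ker\varphi$ by Step 2. Hence the formula in Step 3 holds for every $j\geq 1$, and all the $W_j$ are nested. The last $k$ rows of $PA$ are independent and vanish on the $m$-dimensional space $W_{t-1}$, so this is their null space. Lemma 2.3 gives $G(PA)^t=0$.

It remains to count entries. We have

$$P=\begin{pmatrix}I&0\\ QY&Q\end{pmatrix},$$

where $Q$ is unit upper triangular of order $k$. The first $q$ rows of $Y$ may be full. If $h\ge1$, the next row is supported on the first $(q+1)(h-1)$ columns. The other rows are zero. Multiplication by $Q$ preserves this pattern. For $h=0$ the size is therefore at most $q(2q+1)+q^2(t-1)=qn$. For $h\ge1$ it is at most

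$$(q+1)(2q+1)+qm+(q+1)(h-1)=qn+(q+1)h.\qquad\square$$

For a special matrix the rank conditions can fail. The next lemma shows that at most $m$ elementary row operations provide what is needed in their place.

Let $V\subseteq R^n$ be a subspace on which the first $m+p$ coordinates form a coordinate system. Write $x(e)$ for the first $m$ coordinates of $e$. Call $x\in R^m$ *steerable in $\tau$ steps* if there are $e^1,\dots,e^\tau\in V$ with $x(e^1)=x$ and

$$Me^{s+1}+Ne^s=0\quad(1\le s\le\tau),\qquad e^{\tau+1}=0. \tag{3.1}$$

**Lemma 3.1.** *Let $A$ be nonsingular with nonzero diagonal entries, and let $p\tau\ge m\ge1$. Start with the first $m$ rows of $A$. After at most $m$ operations, each adding a multiple of a row of $A$ to one of these rows, every $x\in R^m$ is steerable in $\tau$ steps. The diagonal entries remain nonzero.*

*Proof.* Let

$$\mathcal D=\{(e^1,\dots,e^\tau)\in V^\tau:\ x(e^1)=0\},$$

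and let $\Phi:\mathcal D\to R^{m\tau}$ be the map given by the left sides of (3.1). The space $\mathcal D$ is unaffected by the operations, and

$$\dim\mathcal D=\tau(m+p)-m\ge m\tau.$$

The first $\tau-1$ block equations are block triangular in $x(e^2),\dots,x(e^\tau)$, with diagonal blocks $M_0$. Hence

$$m(\tau-1)\le\operatorname{rank}\Phi\le m\tau.$$

It suffices to show that one operation increases the rank whenever some $x$ is not steerable.

Take $e\in V$ with $x(e)=x$. Then $(Ne,0,\dots,0)$ is not in the range of $\Phi$. So there is $y=(y^1,\dots,y^\tau)$ with $y^\top\Phi=0$ and $y^1\neq0$. Fix $i\le m$ with $y_i^1\ne0$.

Since $\Phi$ is not onto, it has a nonzero kernel. Choose a nonzero $(e^1,\dots,e^\tau)$ in the kernel for which the index $d$ of the last nonzero component is least. Put $e^s=0$ for $s>\tau$, and define

$$f^j=\sum_{s=1}^{\tau}y_i^s\,e^{s+j-1}\in V\qquad(j\ge1).$$

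Then $Mf^{j+1}+Nf^j=0$ for all $j\geq1$. Also $f^d=y_i^1e^d\ne0$, and $f^j=0$ for $j>d$. We claim that

$$z=(f^2_1,\dots,f^2_i,\ f^1_{i+1},\dots,f^1_n)^\top\neq0.$$

Suppose $z=0$. If $d=1$, then $f^1=y_i^1e^1$ has $x(f^1)=0$, and $z=0$ forces $f^1=0$, a contradiction. If $d\ge2$, rows $i+1,\dots,m$ of $Mf^2+Nf^1=0$ successively give $f^2_{i+1}=\dots=f^2_m=0$. So $x(f^2)=0$, and $(f^2,\dots,f^{\tau+1})$ is a kernel element whose last nonzero component has index $d-1$. This contradicts the choice of $d$.

As $A$ is nonsingular, $a_lz\ne0$ for some $l$. Adding $\delta a_l$ to row $i$ replaces $\Phi$ by $\Phi+\delta\Psi$, where

$$y^\top\Psi(e^1,\dots,e^\tau)=a_lz\ne0.$$

By Lemma 2.2 the rank increases for small $\delta\ne0$, and for small $\delta$ the diagonal entries stay nonzero. □

**Theorem 3.2.** *For every nonsingular real $A$ and every $t\ge1$, there is a real $t$-terminating preconditioner of size at most*

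$$(q+2)(n-1)\le\nu(n,t)+2n.$$

*Proof.* Permute the rows as in Lemma 2.1. The permutation can be absorbed in $P$ without changing its size. In this proof put

$$p=q+1,\qquad l=\min(p,n-p),\qquad m=n-p-l.$$

Since $n\le p(t+1)$, we have $m\le p(t-1)$. Let $V$ be the null space of the last $l$ rows. The trailing block of order $l$ is nonsingular, so a vector of $V$ is determined by its first $m$ coordinates $x$ and its next $p$ coordinates $u$.

If $m\geq1$, modify the first $m$ rows by Lemma 3.1 with $\tau=t-1$. Let $X_j$ be the space of vectors steerable in $j$ steps, so that

$$0=X_0\subseteq X_1\subseteq\dots\subseteq X_{t-1}=R^m.$$

Choose a basis of $R^m$ adapted to these spaces. For each basis vector in $X_j\setminus X_{j-1}$, choose the first vector $e^1\in V$ of a steering sequence of length $j$. Let $W_j$ be the span of the vectors chosen for the basis of $X_j$. Then

$$NW_j\subseteq M_0X_{j-1}=MW_{j-1},$$

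and $W_{t-1}=\{e\in V:u=Kx\}$ for some matrix $K$. If $m=0$, take all $W_j=0$ and omit $K$.

Choose rows $m+1,\dots,m+p$ of $P$ to be $[-K,I,0]A^{-1}$. They are independent. By subtracting multiples of earlier ones from later ones, we can create at least $p(p-1)/2$ zeros in them. Finally, make the trailing block of order $l$ lower triangular by adding multiples of later rows to earlier ones. The trailing block of $PA$ of order $p+l$ is now lower triangular and nonsingular, and the last $p+l$ rows have null space $W_{t-1}$. Lemma 2.3 applies.

The number of nonzero entries of $P$ is at most

$$2m+\Big(pn-\frac{p(p-1)}2\Big)+\Big(l+\frac{l(l-1)}2\Big).$$

Since $l\le p$, the size is at most $m+p(n-1)\le(q+2)(n-1)$. □

We turn to the AOR method, which includes the Jacobi and SOR methods.

**Theorem 3.3.** *Let $r$ be real. For every nonsingular real $A$ there is a real nonsingular $P$, with at most $3n-2$ nonzero entries, such that $PA$ has nonzero diagonal entries and*

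$$\big(L_{r,w}(PA)-(1-w)I\big)^n=0\quad\text{for all } w.$$

*For generic $A$ one may take $P=I+S$, with $S$ supported on the off-diagonal positions of the last row.*

*Proof.* We must make $T_r(B)$ nilpotent, where $B=PA$. Put $\ell(\mu)=r\mu+1-r$. The matrix $(D-rL)(\mu I-T_r(B))$ has entries

$$\ell(\mu)b_{ij}\ \ (j<i),\qquad \mu b_{ii}\ \ (j=i),\qquad b_{ij}\ \ (j>i). \tag{3.2}$$

Permute the rows of $A$ as in Lemma 2.1, and start with its first $n-1$ rows as those of $B$. The corresponding rows of (3.2) can be written

$$R(\mu)=R_0[\mu I-F,\ -g],$$

where $R_0$ is the leading block of $D-rL$ of order $n-1$.

Let $\mathcal K$ be the span of $g,Fg,F^2g,\dots$, and let $d=\dim\mathcal K$. Write $\det(\mu I-F)=\pi(\mu)\theta(\mu)$, where $\pi$ is the characteristic polynomial of $F$ on $\mathcal K$. Then

$$\xi(\mu)=\pi(\mu)(\mu I-F)^{-1}g$$

is a polynomial vector whose $d$ coefficients form a basis of $\mathcal K$. (If $d=0$, then $\xi=0$ and $\pi=1$.) The vector $z_0=(\xi,\pi)$ has degree $d$, satisfies $Rz_0=0$ and vanishes at no complex $\mu$. Hence the polynomial null vectors of $R$ are exactly the polynomial multiples of $z_0$. The map $\Phi:z\mapsto Rz$, on polynomial vectors of degree at most $n-2$, therefore has nullity $n-1-d$.

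Suppose that $\theta$ has a root $\mu_0\ne0$. Then $d\le n-2$, so $z_0\in\ker\Phi$. A left eigenvector of $F$ for $\mu_0$ that annihilates $\mathcal K$ gives $y\ne0$ with $y^\top R(\mu_0)=0$. Thus the functional $v\mapsto y^\top v(\mu_0)$ annihilates the range of $\Phi$. Also $\ell(\mu_0)\ne0$, since otherwise the leading block of $R(\mu_0)$ would be upper triangular and nonsingular.

Fix $i$ with $y_i\ne0$, and add $\delta a_l$ to row $i$ of $B$. The pairing in Lemma 2.2 is

$$y_i\,a_l\operatorname{diag}\big(\ell(\mu_0),\dots,\ell(\mu_0),\mu_0,1,\dots,1\big)z_0(\mu_0),$$

with $\mu_0$ in position $i$. It is nonzero for some $l$. For small real $\delta\neq0$ the nullity of $\Phi$ then falls, so $d$ increases. After at most $n-1$ such operations we have $\theta(\mu)=\mu^{n-1-d}$.

Now let the last row of $B$ be $(c^\top,1)$. From (3.2),

$$\det(\mu I-T_r(B))=\mu\det(\mu I-F)+\ell(\mu)\theta(\mu)\,c^\top\xi(\mu). \tag{3.3}$$

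In the determinant of the leading block of (3.2), each permutation other than the identity uses an entry below the diagonal and an entry above it. Therefore

$$\det(\mu I-F)=\mu^{n-1}+\ell(\mu)\gamma(\mu),\qquad \deg\gamma\le n-3,$$

with $\gamma=0$ if $n=2$. The monomial $\theta$ divides $\ell\gamma$, and $\ell$ has at most a simple zero at the origin. So $\mu\gamma/\theta$ is a polynomial of degree less than $d$, and there is a real $c$ with $c^\top\xi=-\mu\gamma/\theta$. The right side of (3.3) is then $\mu^n$. By (2.1), $B$ and hence $P$ are nonsingular.

The first $n-1$ rows of $P$ have at most $2(n-1)$ nonzero entries, and the last has at most $n$.

Finally, consider the upper bidiagonal matrix with diagonal $1$ and superdiagonal $-1$. It has $d=n-1$ without any operations, and gives $c=0$ and $P=I$. Hence for generic $A$ no permutation or operations are needed, and $p_{nn}\neq0$. Dividing the last row by $p_{nn}$ does not change $T_r(PA)$. □

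The linear complementarity problem $LCP(A,f)$ asks for $x$ with

$$x\ge0,\qquad Ax-f\ge0,\qquad x^\top(Ax-f)=0.$$

With $\tilde A=PA$ and $\tilde f=Pf$, a projected Gauss-Seidel sweep replaces $z_i$ by $\max\{0,\ z_i-(\tilde Az-\tilde f)_i/\tilde a_{ii}\}$ for $i=1,\dots,n$. A left preconditioner need not preserve the solution [3]. As in [15], we therefore add only rows whose residual vanishes there.

**Corollary 3.1.** *Let $A$ have positive diagonal entries, and let $x^*$ solve $LCP(A,f)$ with support $J$, $|J|\ge2$. Suppose that $A_{JJ}$ is nonsingular and $(Ax^*-f)_i>0$ for $i\notin J$. For each $t\ge1$ there is a $P$ of size at most $\nu(|J|,t)+2|J|$, depending only on $A$, $J$ and $t$, with the following properties. The vector $x^*$ solves $LCP(PA,Pf)$, and the projected Gauss-Seidel method reaches it within $t+1$ sweeps from every sufficiently close initial vector.*

*Proof.* Use Theorem 3.2 for the block $A_{JJ}$ and the identity for the other rows. Change the signs of rows so that the diagonal of $PA$ is positive. Then $P(Ax^*-f)=Ax^*-f$, so $x^*$ remains a solution and is fixed by every coordinate update.

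By continuity, the iterates of the first $t+1$ sweeps stay as close to $x^*$ as we wish. In those sweeps, the updates outside $J$ give zero and the projections in $J$ are inactive. From the second sweep on, the error in $J$ is therefore multiplied by $G(P_{JJ}A_{JJ})$. □

## 4. Comparison Theorems

We now compare these preconditioners with all others. Dimensions in this section are those of complex constructible sets.

**Lemma 4.1.** [7, Ch. VIII] *Let $E$ be nilpotent and $k_j=\dim\ker E^j-\dim\ker E^{j-1}$. The matrices commuting with $E$ form a space of dimension $\sum_jk_j^2$. This is also the codimension of the similarity class of $E$.*

**Lemma 4.2.** *The set $\mathcal X$ of complex matrices $B$ with nonzero diagonal entries and $G(B)^t=0$ has dimension at most $n^2-\nu(n,t)$.*

*Proof.* Let $\mathcal Z$ be the set of pairs $(C,H)$ with $C$ nonsingular, $H$ strictly upper triangular and $(CH)^t=0$. For $B\in\mathcal X$ and $Q$ unit upper triangular, the pair

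$$\big((D-L)^{-1}Q^{-1},\ QU\big)$$

lies in $\mathcal Z$. It determines $B$ and $Q$, because the factorisation $C^{-1}=Q(D-L)$ is unique. Thus

$$\dim\mathcal X+\frac{n(n-1)}2\le\dim\mathcal Z. \tag{4.1}$$

First consider the strictly upper triangular $H$ of nullity $k_1$. Exactly $k_1$ columns of $H$ lie in the span of the preceding columns. Fix their positions. If the $i$th of them is column $j$, it must lie in a subspace of dimension $j-i$ of its $(j-1)$-dimensional coordinate space. So these $H$ have codimension at least

$$\sum_{i=1}^{k_1}(i-1)=\binom{k_1}2.$$

Next fix such an $H$. If $(C,H)\in\mathcal Z$, then $\ker CH=\ker H$. The map $E$ induced by $CH$ on $\mathbb C^n/\ker H$ therefore satisfies $E^{t-1}=0$. (For $t=1$ the quotient must be zero.) Extended to all matrices $C$, the map $C\mapsto E$ is linear and onto, since $H$ is injective on the quotient. By Lemma 4.1, the admissible $C$ form a finite union of sets of codimension at least $k_2^2+\dots+k_t^2$, where $k_2+\dots+k_t=n-k_1$.

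With (4.1) this gives

$$n^2-\dim\mathcal X\ \ge\ \min\Big\{\binom{k_1}2+k_2^2+\dots+k_t^2\Big\},$$

where the minimum is over nonnegative integers with sum $n$.

The successive increments of $\binom{k_1}2$ are $0,1,2,\dots$, and those of each square are $1,3,5,\dots$. The minimum is the sum of the $n$ smallest increments. These are one zero; then $t$ copies of $2j-1$ and one copy of $2j$, for $j=1,\dots,q$; and then $h$ copies of $2q+1$. Their sum is

$$tq^2+q(q+1)+h(2q+1)=\nu(n,t).\qquad\square$$

**Theorem 4.1.** *For generic real $A$, the least size of a $t$-terminating preconditioner, real or complex, is exactly $\nu(n,t)$. Moreover, any fixed family of preconditioners depending rationally on fewer than $\nu(n,t)$ parameters contains no $t$-terminating preconditioner for generic $A$.*

*Proof.* Suppose the family has $j<\nu(n,t)$ parameters. If one of its members $P$ is $t$-terminating for $A$, then $A=P^{-1}B$ with $B\in\mathcal X$. By Lemma 4.2, such $A$ form a constructible set of dimension at most $j+n^2-\nu(n,t)<n^2$. This set lies in the zero set of a nonzero polynomial, which proves the second assertion.

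Scaling the rows of $P$ does not change $G(PA)$, so we may set one nonzero entry in each row equal to one. The preconditioners of size less than $\nu(n,t)$ then fall into finitely many families of the above kind. This gives the lower bound, and Theorem 3.1 gives equality. □

The second assertion covers products of sparse factors and their inverses. For exact termination on generic matrices, such forms save no parameters over a single explicit $I+S$.

**Theorem 4.2.** *Let $A$ be real and nonsingular, and let $0\le r\le w\le1$, $w\ne0$. Then*

$$\min_P\rho\big(L_{r,w}(PA)\big)=1-w,$$

*where $P$ ranges over all real or complex matrices for which $PA$ has nonzero diagonal entries. The preconditioner of Theorem 3.3 attains the minimum.*

*Proof.* Only the lower bound remains. Let $B=PA$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L_{r,w}(B)$. If $r=0$, their sum is $n(1-w)$. If $r>0$, we use the classical determinant argument for SOR. From

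$$rT_r(B)+(1-r)I=(D-rL)^{-1}\big((1-r)D+rU\big)$$

we obtain $\prod_i(r\lambda_i+w-r)=\big(w(1-r)\big)^n$. Hence $r\rho+w-r\ge w(1-r)$, that is, $\rho\ge1-w$. □

Finally we return to the preconditioner (1.1).

**Lemma 4.3.** [5] *If all leading principal minors of a real matrix $C$ are nonzero, there is a real diagonal $\Delta$ such that all eigenvalues of $\Delta C$ are positive.*

**Theorem 4.3.** *Let $0\le r<2$ and $w\ne0$. For generic real $A$ the following hold.*

*(a) There are exactly $(n-1)!$ complex vectors $(s_2,\dots,s_n)$ for which $L_{r,w}(P(s)A)$ is defined and all its eigenvalues equal $1-w$. They are counted with their multiplicities as solutions of (4.2) below.*

*(b) There is a real $s$ with $\rho(G(P(s)A))<1$.*

*Proof.* Write $M_r(B)=D-rL$, and put $s_1=0$ and $B=P(s)A$. Direct multiplication gives

$$P(s)^{-1}M_r(B)=M_r(A)+\operatorname{diag}(s)Z.$$

Here $Z$ is lower triangular with zero first row, and for $i\ge2$,

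$$z_{i1}=(r-1)a_{11},\qquad z_{ij}=ra_{1j}\ \ (1<j<i),\qquad z_{ii}=a_{1i}.$$

Thus $B^{-1}M_r(B)$ is similar to

$$Y(s)=M_r(A)A^{-1}+\operatorname{diag}(s)C,\qquad C=ZA^{-1}.$$

The condition in (a) says exactly that all eigenvalues of $Y(s)$ equal one.

Let $C'$ be the trailing block of $C$ of order $n-1$. All its principal minors are nonzero for generic $A$. To see this, take the identity matrix with its first row replaced by ones. Then $C'$ has entries $2-r$ on the diagonal, $1$ below it and $1-r$ above it, so its symmetric part is positive definite.

Let $\sigma_j$ denote the sum of the principal minors of order $j$, and consider

$$\sigma_j(Y(s))=\binom nj,\qquad j=1,\dots,n-1. \tag{4.2}$$

The $j$th equation has degree $j$, with leading form

$$\sum_{J\subseteq\{2,\dots,n\},\ |J|=j}\det C_{JJ}\prod_{i\in J}s_i.$$

If $s$ has exactly $j\ge1$ nonzero entries, the $j$th form is nonzero. So (4.2) has no solutions at infinity. By Bézout's theorem it has $(n-1)!$ solutions, counted with multiplicity.

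It remains to show that these satisfy $\sigma_n=1$. Since $M_r(B)-rB=(1-r)D+rU$, we have

$$\det(Y-rI)=(1-r)^n\det Y.$$

This is an affine relation among the $\sigma_j$, and the values $\binom nj$ satisfy it. For $0<r<2$ the coefficient $1-(1-r)^n$ of $\sigma_n$ is nonzero, so $\sigma_n=1$. For $r=0$, differentiating $\det(D-zB)$ at $z=0$ gives $\sigma_{n-1}=n\sigma_n$, with the same conclusion. This proves (a).

For (b) take $r=1$. Then $B$ and $M_1(B)$ have the same first column, so $1$ is always an eigenvalue of $Y(s)$. By Lemma 4.3, choose a real $s$ such that $\operatorname{diag}(s_2,\dots,s_n)C'$ has positive eigenvalues. As $\tau\to\infty$, we have $Y(\tau s)/\tau\to\operatorname{diag}(s)C$. Hence the real parts of the other $n-1$ eigenvalues of $Y(\tau s)$ tend to $+\infty$. For large $\tau$, every eigenvalue $y$ has real part greater than $1/2$, and the Gauss-Seidel eigenvalues $1-1/y$ lie in the open unit disc. □

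## 5. Examples

The following calculations are exact.

**Example 5.1.** Let $A=\operatorname{tridiag}(-1,2,-1)$ have order four. Its Gauss-Seidel spectral radius is $\cos^2(\pi/5)\approx0.65$. The Milaszewicz column $(s_2,s_3,s_4)=(1/2,0,0)$ reduces this to $7/12$. The column $(11/8,7/16,0)$, which lies outside the range analysed in [15], gives

$$P(s)A=\begin{pmatrix}2&-1&0&0\\ 7/4&5/8&-1&0\\ 7/8&-23/16&2&-1\\ 0&0&-1&2\end{pmatrix}.$$

Successive sweeps transform the error as follows:

$$(0,0,0,1)\mapsto\big(0,0,\tfrac12,\tfrac14\big)\mapsto\big(0,\tfrac45,\tfrac7{10},\tfrac7{20}\big)\mapsto\big(\tfrac25,0,0,0\big)\mapsto0.$$

The four nonzero vectors form a basis, so $G(P(s)A)^4=0$.

**Example 5.2.** Complex parameters can be necessary in Theorem 4.3(a). For $0<c<1$ and $\delta>0$, consider the $M$-matrix

$$A_\delta=\begin{pmatrix}1&-\delta^2&-\delta&-1\\0&1&-c&0\\0&0&1&-c\\0&-c&0&1\end{pmatrix}.$$

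Let $A'$ be its trailing block of order three, indexed by $2,3,4$, and put $m_i=1+s_ia_{1i}$. Let $M'$ be lower triangular, with diagonal entries $m_i$ and entries $a_{ij}+(m_i-1)\delta^{i-j}$ for $j<i$. By the proof of Theorem 4.3, the Gauss-Seidel matrix is nilpotent exactly when

$$\det(A'-zM')=(1-c^3)(1-z)^3$$

identically in $z$. At $\delta=0$ this equation in the $m_i$ becomes

$$\prod_i(1-zm_i)=(1-z)\big[c^3+(1-c^3)(1-z)^2\big].$$

It has no real solution, because the bracket has no real zero. The principal minors of $(A')^{-1}$ are positive, so the leading forms of the three coefficient equations have no common nonzero root at $\delta=0$. The solutions therefore stay bounded under small perturbations. It follows that no real column gives spectral radius zero for $A_\delta$ when $\delta$ is small, or for matrices sufficiently near such an $A_\delta$.

**Example 5.3.** Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n$, and take $r=0$ in Theorem 3.3. The null vector of $R(\mu)$ consists of the Chebyshev polynomials $U_0(\mu),\dots,U_{n-1}(\mu)$. We have

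$$(2\mu)^n=\sum_{0\le j\le n/2}\Big[\binom nj-\binom n{j-1}\Big]U_{n-2j}(\mu).$$

Hence, up to scaling, the unique last row of $PA$ that makes the Jacobi matrix nilpotent has

$$b_{nn}=2,\qquad b_{n,n-1}=n-2,\qquad b_{n,n+1-2j}=\binom nj-\binom n{j-1}\quad(2\le j\le n/2),$$

and zeros elsewhere. The largest of these entries grows exponentially with $n$. The error can thus become very large before it vanishes.

## 6. Conclusion

For generic matrices, termination of the Gauss-Seidel method in $t$ sweeps needs a preconditioner of size exactly $\nu(n,t)$. At most $2n$ further entries suffice for any nonsingular real matrix. For $0\le r\le w\le1$, $w\neq0$, the least possible AOR spectral radius is always reached with fewer than $3n$ entries. For generic matrices it is also reached within the complex generalised Hadjidimos family.

These results do not provide a practical solver. The constructions themselves require the solution of linear systems, and the complementarity result is local and needs the support of the solution. The lower bound concerns exact termination only. Example 5.3 also shows that, once the entries of $S$ are unrestricted, the spectral radius alone is a poor measure of a preconditioner. The corresponding trade-off under a bound on the growth of the error remains open.
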